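\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\V}{\mathbb{V}}

\begin{document}
\title{Consensus Without Classification: A Sharp Resilience Law for Complete Networks with Weak Private Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic observations of trust allow consensus with more malicious agents than classical bounds permit. Existing consensus protocols use these observations to classify agents. We show that agreement does not require classification, and we determine how much resilience weak observations provide. We study binary agreement among $n$ synchronous agents on a complete graph with a fixed malicious set. Each link supplies $T_0$ independent observations in $[0,1]$, private to the observer, whose known means for legitimate and malicious neighbors lie on opposite sides of $1/2$ and differ by $g$. Let $\lambda=g\sqrt{nT_0}$. For $\sqrt{\ln n/n}\ll\lambda\ll1/\ln n$, the largest number of malicious agents that a protocol can tolerate, in the worst case over observation laws with these means, is
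\[
\frac n3+\Big(\frac{8}{9\sqrt{3\pi}}+o(1)\Big)\lambda n .
\]
A polynomial-time protocol attains this value. In the same range, binary observations pooled from the entire network cannot classify a single agent with nonvanishing advantage, and an adversary that reads the observations in advance reduces the gain to at most $\sqrt{n\ln n}$. With exactly $n/3$ malicious agents, $\lambda$ of order $\sqrt{\ln n/n}$ is necessary and sufficient for failure probability $1/n$. Finally, on two cliques joined by $\kappa$ relays, $1\ll\kappa\ll n$, private observations with slowly vanishing $\lambda$ raise the tolerance from $\kappa/2$ to $(1-o(1))\kappa$.
\end{abstract}

\section{Introduction}

This paper asks how much information about trust a network needs in order to reach consensus under attack. Without such information, and without signatures or other setup, the limits are classical \cite{PSL,Dolev,FLM}:

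\smallskip
\noindent A network of $n$ agents with vertex connectivity $\kappa$ can reach agreement against $f$ malicious agents exactly when $f<n/3$ and $f<\kappa/2$.
\smallskip

Yemini, Nedi\'c, Goldsmith and Gil \cite{YNGG} showed that cyberphysical systems can escape these limits. In their model, agent $i$ measures a noisy trust value $\alpha_{ij}$ for each neighbor $j$. The mean of this value is larger, by a gap $g$, when $j$ is legitimate. The agents collect $T_0$ observations, discard the neighbors that appear malicious, and average over the rest while they continue to observe. The stated aim of \cite{YNGG} is to find the properties of $\alpha_{ij}$ that are necessary for consensus. Its analysis gives conditions under which one protocol eventually classifies every neighbor correctly. This leaves open what the best protocol can achieve, and whether it must classify anyone.

We answer these questions for binary agreement on a synchronous complete network, in a range of weak observations. The malicious set is fixed in advance. The $T_0$ observations on each link are independent, have known means, and remain private until their observer reports them. No further observations are taken. The governing quantity is
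\begin{equation}\label{eq:lambda}
\lambda=g\sqrt{nT_0},
\end{equation}
which measures the evidence that the \emph{whole network} holds about \emph{one} agent. When $\lambda\to0$ and the observations are binary, this evidence is asymptotically useless for classifying that agent (Lemma~\ref{lem:noclass}). Let $f^*$ be the largest tolerable number of malicious agents, in the worst case over observation laws with the given means, and let
\[
\gamma=\frac{8}{9\sqrt{3\pi}}\approx0.29 .
\]
Writing $x\ll y$ for $x/y\to0$, we prove the following.

\noindent 1) \textbf{A sharp resilience law.} If $\sqrt{\ln n/n}\ll\lambda\ll1/\ln n$, then $f^*=n/3+(\gamma+o(1))\lambda n$ (Theorem~\ref{thm:main}). The protocol runs in polynomial time, and the converse applies to all protocols.

\noindent 2) \textbf{The cost of crossing one third.} At $n=3f$, failure probability $1/n$ requires $n^2T_0g^2$ to be at least of order $\ln n$, and this order suffices. Thus $O(\ln n)$ nats of information, spread over all links, overcome the classical impossibility. The tolerable fraction stays at $1/3+o(1)$ when $\lambda\ll1/\sqrt{\ln n}$, and is at least $1/2-o(1)$ when $\lambda\to\infty$ (Theorem~\ref{thm:ends}).

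\noindent 3) \textbf{The need for privacy.} If the adversary reads the observations in advance and $\lambda\ll1/\sqrt{\ln n}$, no protocol tolerates $n/3+\sqrt{n\ln n}$ malicious agents (Theorem~\ref{thm:privacy}).

\noindent 4) \textbf{The connectivity bound.} On two equal cliques joined by $\kappa\ll n$ relays, $(1-o(1))\kappa$ malicious agents are tolerable once $\lambda\gg\sqrt{\kappa/n}+1/\sqrt\kappa$ (Theorem~\ref{thm:relay}). This is asymptotically optimal, and it permits $\lambda\to0$ when $\kappa\to\infty$.

The idea of the main protocol is to let the adversary move first. Near $f=n/3$, it can prevent agreement only by creating a dispute that leaves an agent with two candidate \emph{coalitions} of about $n/3$ agents each. Order $n^2T_0$ observations bear on the choice between the coalitions, whereas only $nT_0$ bear on an individual. Once reported, however, the observations are known to the adversary. We therefore show that a single delayed vote prevents every later dispute.

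Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} gives the model. Section~\ref{sec:analysis} contains the proofs, and Section~\ref{sec:example} works out an example with observations of constant quality. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss limitations and conclude.

\subsection{Related Work}\label{sec:related}

Trust values extracted from wireless signals were developed in \cite{AURO}, and \cite{survey} surveys their uses. Work following \cite{YNGG} has removed the deviation from the legitimate average \cite{HD,Dayi}, introduced confidence weights \cite{Ballotta}, and handled intermittent attacks \cite{Akgun}. These guarantees rest on eventual correct classification. Crowd vetting \cite{crowd} pools opinions among neighbors and reduces the number of observations per link to a constant on well-connected graphs, again in order to classify.

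A parallel literature gives each agent a prediction of the faulty set. Ben-David, Dzulfikar, Ellen and Gilbert \cite{BDEG} use predictions to save rounds. The closest results on resilience are by Dallot et al.\ \cite{Dallot}, who exceed $n/3$ with a sufficiently accurate prediction shared by all agents, and by Ben-David and Shalit \cite{BS}, who need $n>f+4e$ when each agent's own prediction has at most $e$ errors. For $f\ge n/3$, the latter condition asks for accuracy above $5/6$. In the range of our law, the best possible accuracy is $1/2+o(1)$.

\textbf{Contributions and borrowed ideas:} We use the phase-king method \cite{BGP}, together with the known reduction of agreement to a weak form of consensus for $f<n/2$ \cite{FM}. Trying a protocol that may fail, and learning from its failure, is the idea behind detectable broadcast \cite{FGMR} and dispute control \cite{BH}. Our converse starts from the three-scenario argument \cite{PSL,FLM}, in its probabilistic form \cite{GY}, and from the overlap of contamination neighborhoods in robust testing \cite{Huber}. A separation between adversaries that do and do not see the data is known for robust mean testing \cite{CHLLN}. The new ingredients are a test that turns one vote into a lasting guarantee with the optimal constant (Proposition~\ref{prop:protocol}), and a way for liars to erase the traces that they leave in other agents' observations (Lemma~\ref{lem:cloak}). To our knowledge, no earlier trust-based protocol exceeds the classical bounds with observations too weak to classify, and no matching converse was known.

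\section{Problem Description}\label{sec:problem}

The agents $\V=\{1,\dots,n\}$ communicate in synchronous rounds. The graph is complete except in Section~\ref{sec:relay}. A receiver knows who sent each message, and there are no signatures or shared keys. An unknown set $\MM$ with $|\MM|\le f$ is malicious, and $\LL=\V\setminus\MM$ is legitimate. Each legitimate agent has an input bit and private coins, and must output a bit after a prescribed finite number of rounds.

\subsection{The Model}

One computationally unbounded adversary controls $\MM$. It may send different messages to different agents, and it sees every message, including those of the current round. The set $\MM$ and the inputs are fixed before the observations are drawn. Each $i\in\LL$ obtains observations $\alpha_{ij}(t)\in[0,1]$, $0\le t<T_0$, of each neighbor $j$. We call the collection of agent $i$'s observations its \emph{row}.

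\begin{assumption}\label{ass}
The observations have the following properties.\\
1. \emph{[Homogeneity]} For known $c<0<d$, the mean of $\alpha_{ij}(t)$ is $p=1/2+d$ if $j\in\LL$ and $q=1/2+c$ if $j\in\MM$.\\
2. \emph{[Independence]} The observations are mutually independent.\\
3. \emph{[Privacy]} The adversary learns about the observations and coins of legitimate agents only through messages.
\end{assumption}

The first two parts follow \cite{YNGG}. We put $g=d-c$ and define $\lambda$ by \eqref{eq:lambda}. The parameters $c$, $d$ and $T_0$ may depend on $n$.

\begin{definition}[Resilience]
An execution \emph{fails} if two legitimate outputs differ, or if all legitimate inputs equal $v$ and some legitimate output does not. The \emph{failure probability} of a protocol is the supremum over inputs, sets $\MM$, adversaries, and observation laws satisfying Assumption~\ref{ass}. The \emph{resilience} $f^*_\delta$ is the largest $f$ for which some protocol has failure probability at most $\delta$.
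\end{definition}

An agent can replace an observation $\alpha$ by a bit that equals $1$ with probability $\alpha$. Binary observations are therefore the worst case, and we assume from now on that the observations are binary. Agents can also multiply $g$ by any factor in $(0,1]$, by replacing each bit with a fair coin with suitable probability. We write
\[
\beta_{ij}=\sum_{t=0}^{T_0-1}(\alpha_{ij}(t)-q),
\]
which has mean $gT_0$ for legitimate $j$ and mean $0$ for malicious $j$. For $N\subseteq\V$, let $P_i^N$ be the law of a row of agent $i$ whose entries have mean $q$ on $N\setminus\{i\}$ and mean $p$ elsewhere. If $g\le1/4$, then $p,q\in[1/4,3/4]$. In that case the $\chi^2$ and Kullback--Leibler divergences between the two Bernoulli laws are at most $16g^2/3$, in either order.

\begin{lemma}\label{lem:noclass}
Let $g\le1/4$ and $j\notin N$. The joint laws of the binary rows of all agents outside $N\cup\{j\}$ under $\MM=N$ and under $\MM=N\cup\{j\}$ have total variation distance at most $2\lambda$.
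\end{lemma}
\begin{IEEEproof}
At most $nT_0$ independent bits change law, so the Kullback--Leibler divergence is at most $16\lambda^2/3$. Pinsker's inequality gives the claim.
\end{IEEEproof}

We use two standard facts about a sum of $s$ independent variables. If each lies in an interval of length $w$, then a deviation of at least $x$ from the mean in a given direction has probability at most $\exp(-2x^2/(sw^2))$ (Hoeffding). If each is within $1$ of its mean and the sum has variance $\sigma^2$, then its distribution function is uniformly within $O(1/\sigma)$ of the normal one with the same mean and variance (Berry--Esseen). We denote the standard normal distribution function by $\Phi$.

\subsection{Problem Definition}

\begin{problem}[Value of weak trust]
Determine $f^*_\delta-n/3$ when the observations are too weak to classify an agent.
\end{problem}
\begin{problem}[Necessary properties]
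Determine how strong the observations must be to overcome the classical bounds, and whether they must be private.
\end{problem}

\section{Analysis}\label{sec:analysis}

\subsection{Agreement from One Delayed Vote}

We first reduce agreement to preventing one kind of event, a split poll. We then describe the evidence that a split leaves behind, and show that one vote on this evidence prevents further splits.

Let $f<n/2$ and $m=n-2f$. Suppose that each agent has a rule declaring certain subsets of $\V$ \emph{admissible}. The rules are \emph{sound} if every subset of $\MM$ is admissible for every legitimate agent.

\begin{definition}[Poll]
Each agent $i$ sends a bit $z_i$ to all agents, itself included. Let $Y_i$ be the set of agents from which $i$ did not receive $z_i$. If $Y_i$ is admissible for $i$, then in the next round $i$ \emph{claims} $z_i$ to all agents. At most one claim per sender is counted. An agent's result is $v$ if it receives at least $n-f$ claims of $v$, and $\bot$ if there is no such $v$. The poll is \emph{split} if each of the two bits is claimed by at least $m$ legitimate agents.
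\end{definition}

With sound rules, if all legitimate agents send $v$, then all obtain $v$. A result $v$ requires at least $m$ legitimate claims of $v$. Hence, in a poll that is not split, no two legitimate agents obtain opposite bits.

A \emph{run} has $f+1$ phases, and agent $r$ is the king of phase $r$. In each phase the agents update their current bits $x_i$ as follows.
\begin{enumerate}
\item They poll the bits $x_i$, with results $y_i$.
\item For each $v\in\{0,1\}$, they poll the indicators of $y_i=v$, with results $u_i^v$.
\item The king sends $0$ if its result $u^1$ is $0$, and sends $1$ otherwise. Agent $i$ sets $x_i=v$ if $(u_i^v,u_i^{1-v})=(1,0)$. If there is no such $v$, it takes the king's bit, or $0$ if none arrives.
\end{enumerate}

\begin{lemma}\label{lem:run}
With sound rules, a run preserves a bit held by all legitimate agents. If in addition none of its polls is split, the run ends with all legitimate agents holding the same bit.
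\end{lemma}
\begin{IEEEproof}
If all legitimate agents hold $v$, they obtain $y_i=v$ and $(u_i^v,u_i^{1-v})=(1,0)$, so they keep $v$.

Now consider a phase with a legitimate king and no split. If every legitimate agent takes the king's bit, they agree. Otherwise one of them has $u^v=1$ for some $v$. Then some legitimate agent has $y=v$, so none has $y=1-v$. Every legitimate agent therefore has $u^{1-v}=0$ and, since there is no split, $u^v\ne0$. The king sends $v$ and all legitimate agents adopt $v$. Later phases preserve it.
\end{IEEEproof}

For the rest of this subsection let
\[
k=3f-n\ge0,\qquad\text{so that}\quad m=f-k .
\]
Our protocol consists of a first run, one round of reports, and a second run.

\textbf{The first run} starts from the inputs and uses no observations. A set is admissible if it has at most $f$ elements. Each poll is followed by an extra round. In it, every claimant $i$ sends $(Y_i,R_i)$ to all agents, where $R_i$ consists of the members of $Y_i$ that claimed $1-z_i$ to $i$. Suppose that $|R_i|\ge m$. For each $j\in R_i$ that sends it a pair $(Y,R')$ with $R'\subseteq Y$, $|Y|\le f$ and $|R'\setminus R_i|\ge m$, agent $i$ stores the \emph{case}
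\[
(R,C,S)=\big(R_i,\ \V\setminus(Y_i\cup Y),\ R'\setminus R_i\big).
\]
These three sets are disjoint, and each has at least $m$ elements. The sets $R$ and $C$ are the two suspected coalitions, and $S$ will vote between them.

\begin{lemma}\label{lem:cases}
(a) Every case stored by a legitimate agent satisfies $R\subseteq\MM$ or $|R\cap\MM|\le k$.

(b) Suppose that a poll of the first run is split, and let $A$ and $B$ be the legitimate claimants of $0$ and $1$. Then $|\LL|\le2f$. For all $i\in A$ and $j\in B$, we have $R_i\cap\LL=B$ and $R_j\cap\LL=A$. Moreover, $i$ stores $(R_i,C,R_j\setminus R_i)$ and $j$ stores $(R_j,C,R_i\setminus R_j)$ for a set $C\subseteq\MM$.
\end{lemma}
\begin{IEEEproof}
Let $i$ and $j$ be legitimate claimants of opposite bits. Every member of $\V\setminus(Y_i\cup Y_j)$ sent different bits to $i$ and $j$, and is therefore malicious. This set has at least $m$ elements and is disjoint from $R_i$. Thus, if $R_i$ contains a legitimate agent, it contains at most $f-m=k$ malicious ones. This proves (a). It also gives $|\LL|\le n-m=2f$ and $C\subseteq\MM$ in (b).

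The identities for $R_i\cap\LL$ and $R_j\cap\LL$ follow from the definition of $R_i$. They imply $R_j\setminus R_i\supseteq A$ and $R_i\setminus R_j\supseteq B$, so both cases are stored.
\end{IEEEproof}

\begin{definition}[Voting rule]
A \emph{voting rule with advantage} $\tau\ge0$ assigns to each agent $\ell$ a report computed from its own observations and coins. The report determines a number $\xi_\ell(U,U')=-\xi_\ell(U',U)\in[-1,1]$ for all disjoint $m$-element sets $U,U'$ not containing $\ell$. We require $E\,\xi_\ell(U,U')\ge\tau$ whenever $\ell\in\LL$, $U'\subseteq\MM$ and $|U\cap\MM|\le k$.
\end{definition}

\textbf{The reports} are sent to all agents after the first run ends. For a case $(R,C,S)$, the vote of $\ell\in S$ is $\xi_\ell=\xi_\ell(C^\circ,R^\circ)$, where $C^\circ$ and $R^\circ$ consist of the $m$ smallest elements of $C$ and $R$. Each agent computes votes from the reports that it received, and counts a missing or malformed report as $0$. A positive vote supports the hypothesis $R\subseteq\MM$. Put
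\[
b=(m-k)\tau-\sqrt{2n\ln(3n^3/\delta)} .
\]

\textbf{The second run} starts from the final bits of the first, and its final bits are the outputs. A set $Y$ is now admissible for $i$ if $|Y|\le f$ and every case $(R,C,S)$ stored by $i$ with $|Y\cap R|>k$ satisfies
\begin{equation}\label{eq:test}
\sum_{\ell\in S\setminus Y}\xi_\ell+f-|Y\cup R|\ \ge\ b .
\end{equation}
The term $f-|Y\cup R|$ bounds the number of further liars if all of $Y\cup R$ is malicious.

\begin{proposition}\label{prop:protocol}
If $f>5k$ and $4b>k$, the protocol has failure probability at most $\delta$.
\end{proposition}
\begin{IEEEproof}
\emph{Step 1: the legitimate votes are typical.} By privacy, the first run is independent of the legitimate reports. Condition on the first run, in which the legitimate agents store at most $3(f+1)n^2\le3n^3$ cases. If one of $R,C$ in a case is contained in $\MM$, then at most $k$ malicious agents lie outside that set. The other set then has at most $k<m$ malicious members, and $|S\cap\LL|\ge m-k$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all these cases satisfy
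\begin{equation}\label{eq:typical}
R\subseteq\MM\ \Rightarrow\sum_{\ell\in S\cap\LL}\xi_\ell\ge b,
\qquad
C\subseteq\MM\ \Rightarrow\sum_{\ell\in S\cap\LL}\xi_\ell\le-b .
\end{equation}
Assume \eqref{eq:typical}. The remaining steps are deterministic, so they hold although the adversary now knows the reports.

\emph{Step 2: the second run is sound.} Let $Y\subseteq\MM$ and $|Y\cap R|>k$. Lemma~\ref{lem:cases}(a) gives $R\subseteq\MM$. The set $S\setminus Y$ consists of $S\cap\LL$ and at most $f-|Y\cup R|$ malicious agents. Hence \eqref{eq:typical} implies \eqref{eq:test}.

\emph{Step 3: the two runs cannot both contain a split.} Suppose that they do. Let $A,B$ be the legitimate claimant sets of a split in the first run, and $A',B'$ those of a split in the second. Since $|\LL|\le2f$, each of $A\cup B$ and $A'\cup B'$ misses at most $2k$ legitimate agents. Every row and column of
\[
\begin{pmatrix}|A\cap A'|&|A\cap B'|\\ |B\cap A'|&|B\cap B'|\end{pmatrix}
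\]
therefore sums to at least $m-2k>2k$. If a diagonal entry is at most $k$, then both off-diagonal entries exceed $k$. Exchanging the names $A'$ and $B'$ if needed, we may assume that $|A\cap A'|>k$ and $|B\cap B'|>k$.

Choose $i\in A\cap A'$ and $j\in B\cap B'$. Let $R_i,R_j$ refer to the first split, and let $Y_i',Y_j'$ be the sets that $i$ and $j$ found admissible in the second. The two agents hold opposite bits there, so $Y_i'\cap\LL$ and $Y_j'\cap\LL$ partition $\LL$. Since $Y_i'\cap R_i\supseteq B\cap B'$, inequality \eqref{eq:test} holds for $Y_i'$ and the case $(R_i,C,S)$ with $S=R_j\setminus R_i$. In this case $C\subseteq\MM$ and $S\cap\LL=A$. By \eqref{eq:typical},
\[
\sum_{\ell\in S\setminus Y_i'}\xi_\ell\le-b+|A\cap Y_i'|+|R_j\cap\MM| .
\]
Counting legitimate and malicious agents separately gives
\[
|Y_i'\cup R_i|\ge|Y_i'\cap\LL|+|B\cap Y_j'|+|R_i\cap\MM| .
\]
Substituting both bounds in \eqref{eq:test}, we obtain
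\[
2b\le f-|Y_i'\cap\LL|+\big(|A\cap Y_i'|-|B\cap Y_j'|\big)+\big(|R_j\cap\MM|-|R_i\cap\MM|\big).
\]
The same argument for $j$ gives this inequality with $|Y_j'\cap\LL|$ in place of $|Y_i'\cap\LL|$ and with both parentheses negated. The sum of the two is $4b\le2f-|\LL|\le3f-n=k$, a contradiction.

\emph{Step 4: conclusion.} Both runs are sound, so by Lemma~\ref{lem:run} they preserve a common input. If the first run has no split, it ends in agreement, which the second preserves. Otherwise the second run has no split and ends in agreement.
\end{IEEEproof}

\begin{proposition}\label{prop:lower}
There is an absolute constant $\Gamma$ such that, for all $n\ge2$ and all $c$, $d$, $T_0$,
\[
f^*_{1/n}\ge n/3+\gamma\lambda n-\Gamma\big(\lambda^2n+\sqrt{n\ln n}\big).
\]
This is attained in $O(n)$ rounds, with computation and communication polynomial in $n$ and $T_0$.
\end{proposition}
\begin{IEEEproof}
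Let $f$ be the ceiling of the right side. If $f<n/3$, use a classical protocol \cite{BGP}. Otherwise, for $\Gamma$ large, we have $0\le k\le\lambda n$ and $\lambda\le1/\Gamma$. In particular $f>5k$ and $g\le1/4$.

Let agent $\ell$ report $(\beta_{\ell j})_j$, and let $\xi_\ell(U,U')$ be the sign of
\[
D=\sum_{j\in U}\beta_{\ell j}-\sum_{j\in U'}\beta_{\ell j}.
\]
If $U'\subseteq\MM$ and $|U\cap\MM|\le k$, then $D$ has mean at least $(m-k)gT_0$ and variance between $3mT_0/8$ and $mT_0/2$. Recall that $m=(n-2k)/3$. The Berry--Esseen theorem gives
\[
E\,\xi_\ell\ge2\Phi\big((1-k/m)\,g\sqrt{2mT_0}\big)-1-O(n^{-1/2})
\ge\frac{2\lambda}{\sqrt{3\pi}}-O(\lambda^2+n^{-1/2}).
\]
Take the last expression as $\tau$ and let $\delta=1/n$. Then
\[
4b\ge3\gamma\lambda n-O\big(\lambda^2n+\sqrt{n\ln n}\big),
\]
with an absolute implied constant. For $\Gamma$ large this exceeds $k$, which also shows that $\tau>0$. Proposition~\ref{prop:protocol} applies. Each agent stores $O(n^2)$ cases and evaluates \eqref{eq:test} directly, which gives the complexity bounds.
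\end{IEEEproof}

\subsection{A Matching Bound for Every Protocol}

The natural attack hides a few liars among the voters. These liars are themselves observed, and a protocol might use those observations to discount their reports. The adversary must cancel this evidence without seeing it. It does so with an additional random set $K$ of liars, which must also cancel the evidence about $K$ itself. The next lemma resolves this circular requirement.

\begin{lemma}\label{lem:cloak}
Let $n\to\infty$, $n^{-1/2}\le\rho\le1/2$ and $(h/n+\rho)\lambda^2\ln n=o(\rho^2)$. Let $N_0,N_1\subseteq\V$ satisfy $|N_0\triangle N_1|\le h$, and put $I=\V\setminus(N_0\cup N_1)$. There are row laws $\varphi_{i,K}$, for $i\in K\subseteq I$, with the following property.

Put each agent of $I$ in $K$ independently with probability $\rho$. Given $K$, draw independent rows from $P_i^{N_1\cup K}$ for $i\in I\setminus K$ and from $\varphi_{i,K}$ for $i\in K$. Then the joint law of the rows, averaged over $K$, is within total variation distance $o(1)$ of $\bigotimes_{i\in I}P_i^{N_0}$, uniformly in $N_0$ and $N_1$.
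\end{lemma}
\begin{IEEEproof}
The hypotheses imply $\lambda\to0$. Let $E_0$ denote expectation under $\bigotimes_{i\in I}P_i^{N_0}$. Call $K$ \emph{small} if $|K|\le2\rho n$, which happens with probability $1-o(1)$. Define
\[
Z_{i,K}=\frac{dP_i^{N_1\cup K}}{dP_i^{N_0}},\qquad
w_{i,K}=\frac{1-(1-\rho)Z_{i,K}}{\rho}.
\]
Then $E_0w_{i,K}=1$. Let $\varphi_{i,K}$ have density, with respect to $P_i^{N_0}$, proportional to the positive part $w_{i,K}^+$.

\emph{Step 1: the negative parts are negligible.} For small $K$, under $P_i^{N_1\cup K}$, the variable $\ln Z_{i,K}$ is a sum of at most $(h+2\rho n)T_0$ independent terms. Each has absolute value $O(g)$ and mean $O(g^2)$. Since
\begin{equation}\label{eq:small}
(h+2\rho n)T_0g^2=o(\rho^2/\ln n),
\end{equation}
Hoeffding's inequality gives, for large $n$,
\[
E_0w_{i,K}^-\le\rho^{-1}P_i^{N_1\cup K}(\ln Z_{i,K}>\rho)\le n^{-2}.
\]
The density of $\varphi_{i,K}$ is thus within $2n^{-2}$ of $w_{i,K}$ in $L^1$. Replacing all these densities by $w_{i,K}$ changes their product by at most $(1+2n^{-2})^n-1=o(1)$ in $L^1$. The joint density of the rows is therefore within $o(1)$ in $L^1$ of the signed density
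\[
\Lambda=\sum_{K\text{ small}}\ \prod_{i\in K}\big(1-(1-\rho)Z_{i,K}\big)\prod_{i\in I\setminus K}(1-\rho)Z_{i,K}.
\]
Its mean $E_0\Lambda$ is the probability that $K$ is small, which is $1-o(1)$. It suffices to prove $E_0\Lambda^2\le1+o(1)$, since then $E_0|\Lambda-1|\to0$.

\emph{Step 2: the second moment.} The ratio $Z_{i,K}$ is a product of independent mean-one factors, one for each observed agent in $(N_0\triangle N_1)\cup(K\setminus\{i\})$. Each factor has second moment $1+O(\lambda^2/n)$. Write $1+\chi$ for the second moment of a factor from $K$, and $a_0\ge1$ for the product of the second moments over $N_0\triangle N_1$. Set
\[
a_r=a_0(1+\chi)^r,\qquad t_r=\rho^2+(1-\rho)^2(a_r-1).
\]
By \eqref{eq:small}, for large $n$ and $0\le r\le2\rho n$,
\[
(1-\rho)a_r\le1,\qquad 0\le t_r\le1/2,\qquad 0\le t_{r+1}-t_r\le\chi .
\]

Fix small sets $K,K'$ with $|K\cap K'|=r$. Then $E_0Z_{i,K}Z_{i,K'}$ equals $a_{r-1}$ if $i\in K\cap K'$, and equals $a_r$ otherwise. The $(K,K')$ term of $E_0\Lambda^2$ is a product over the rows, in which row $i$ contributes
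\[
\begin{cases}
t_{r-1}\le t_r&\text{if $i$ is in both sets},\\
(1-\rho)-(1-\rho)^2a_r&\text{if $i$ is in exactly one},\\
(1-\rho)^2a_r&\text{if $i$ is in neither}.
\end{cases}
\]
These numbers are nonnegative. For $i\notin K\cap K'$, the contributions of the three possible memberships sum to $1-t_r$. Hence
\begin{equation}\label{eq:second}
E_0\Lambda^2\le\sum_{0\le r\le2\rho n}\binom{|I|}{r}t_r^{\,r}(1-t_r)^{|I|-r}.
\end{equation}

\emph{Step 3: counting crossings.} Place $|I|$ independent uniform points in $[0,1]$. Call an integer $0\le r\le2\rho n$ a \emph{crossing} if exactly $r$ points lie in $[0,t_r]$. The right side of \eqref{eq:second} is the expected number of crossings.

The event that $r$ is the first crossing is determined by the points in $[0,t_r]$. Given this event, the other points are independent and uniform on $(t_r,1]$. For $r+s$ to be a crossing, $s$ of them must lie in $(t_r,t_{r+s}]$. This has probability at most $\binom ns(2s\chi)^s\le(2en\chi)^s$. Since $n\chi=O(\lambda^2)\to0$, the expected number of crossings is at most $\sum_{s\ge0}(2en\chi)^s=1+o(1)$.
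\end{IEEEproof}

All our impossibility proofs for the complete graph use the following construction. Fix a protocol and a partition $\V=A\cup B\cup C$. The \emph{chain} consists of four groups
\[
C^0\ \text{--}\ A\ \text{--}\ B\ \text{--}\ C^1,
\]
where $C^0$ and $C^1$ are copies of $C$. Every member runs the protocol, with input $0$ in $C^0\cup A$ and input $1$ in $B\cup C^1$. Messages are delivered within groups and between adjacent groups, and all others are dropped. Thus $A$ takes $C^0$ for $C$, and $B$ takes $C^1$ for $C$. Let $o_A$ and $o_B$ be the outputs of the smallest members of $A$ and $B$. However the rows are drawn, one of the events
\begin{equation}\label{eq:events}
\{o_A\ne0\},\qquad\{o_A\ne o_B\},\qquad\{o_B\ne1\}
\end{equation}
has probability at least $1/3$.

For $N=B,C,A$ respectively, identify the agents of $\V\setminus N$ with the groups $C^0\cup A$, $A\cup B$, and $B\cup C^1$. If $N$ is malicious, it can simulate the two remaining groups. We call this \emph{scenario} $N$. The respective event in \eqref{eq:events} is a failure in scenario $N$, provided that the agents it mentions are legitimate.

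\begin{proposition}\label{prop:upper}
Let $n\to\infty$, $\rho\to0$, $\rho\sqrt n\to\infty$ and $(\lambda+\rho)\lambda^2\ln n=o(\rho^2)$. If $f\ge n/3+\gamma\lambda n+3\rho n$, then every protocol has failure probability at least $1/3-o(1)$.
\end{proposition}
\begin{IEEEproof}
Put $\varepsilon=2\lambda/\sqrt{3\pi}+\rho$. The hypotheses give $\varepsilon\to0$ and $\varepsilon^2=o(\rho)$. Choose a partition with $|A|=|B|=\lceil n/3+\varepsilon n/9\rceil$.

\emph{Step 1: the rows in the chain.} For $i\in A$, let $\theta$ be the total variation distance between $P_i^B$ and $P_i^C$. Their likelihood ratio is a monotone function of $\sum_{j\in B}\beta_{ij}-\sum_{j\in C}\beta_{ij}$. Hence $\theta$ is the largest difference between the two distribution functions of this sum. With $s=|B\cup C|\le2n/3$, the two means differ by $sgT_0$, and both variances are $(1-O(g^2))sT_0/4$. Since $g^2\le\lambda^2/n$, the Berry--Esseen theorem gives, for large $n$,
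\[
\theta\le\frac{2g\sqrt{sT_0}}{\sqrt{2\pi}}+O(n^{-1/2})\le\varepsilon .
\]
The probability mass function $\nu_i=\max\{P_i^B,P_i^C\}/(1+\theta)$ dominates both $(1-\varepsilon)P_i^B$ and $(1-\varepsilon)P_i^C$. There are thus laws $\psi_i^N$ with
\begin{equation}\label{eq:mixture}
\nu_i=(1-\varepsilon)P_i^N+\varepsilon\psi_i^N,\qquad N\in\{B,C\}.
\end{equation}
For $i\in B$, define $\nu_i$ and $\psi_i^N$, $N\in\{A,C\}$, in the same way. In the chain, draw independent rows from $\nu_i$ in $A\cup B$, from $P_i^B$ in $C^0$, and from $P_i^A$ in $C^1$.

\emph{Step 2: realizing these rows.} In scenario $N$, put each agent of $(A\cup B)\setminus N$ in a set $F$ independently with probability $\varepsilon$. With probability $1-o(1)$ we have $|F|\le\varepsilon n$. Draw $K$ as in Lemma~\ref{lem:cloak}, with $N_0=N$, $N_1=N\cup F$ and $h=\varepsilon n$. Let $\MM=N\cup F\cup K$. The agents of $F$ and $K$ follow the protocol, but use invented rows drawn from $\psi_i^N$ and $\varphi_{i,K}$. This needs no knowledge of the legitimate rows, which have their true laws $P_i^{\MM}$.

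Given $F$, Lemma~\ref{lem:cloak} shows that the rows outside $N\cup F$ are within $o(1)$ of independent rows with laws $P_i^N$. Averaging over $F$ and using \eqref{eq:mixture}, the joint law of all rows outside $N$ is within $o(1)$ of their law in the chain. The same then holds for the outputs.

\emph{Step 3: counting malicious agents.} For $N=A$ or $N=B$, the expected size of $N\cup F$ is $(1+\varepsilon)|A|$. For $N=C$ it is $n-2(1-\varepsilon)|A|$. Both equal
\[
n/3+4\varepsilon n/9+O(\varepsilon^2n+1).
\]
The standard deviation is at most $\sqrt n=o(\rho n)$, and $4\varepsilon/9=\gamma\lambda+4\rho/9$. Also $|K|\le2\rho n$ with probability $1-o(1)$. Hence, with probability $1-o(1)$, we have $|\MM|\le f$ and the smallest members of $A$ and $B$ avoid $F\cup K$.

By \eqref{eq:events}, in one scenario the execution has $|\MM|\le f$ and fails with probability at least $1/3-o(1)$. Some fixed choice of $F$ and $K$ with $|\MM|\le f$ does at least as well for the adversary.
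\end{IEEEproof}

We can now state the main result.

\begin{theorem}[Resilience Law]\label{thm:main}
Consider the complete graph under Assumption~\ref{ass}. Let $n\to\infty$ with $\sqrt{\ln n/n}\ll\lambda\ll1/\ln n$ and $1/n\le\delta\le1/4$. Then
\[
f^*_\delta=\frac n3+\Big(\frac{8}{9\sqrt{3\pi}}+o(1)\Big)(d-c)\sqrt{T_0}\;n^{3/2},
\]
and a polynomial-time protocol with $O(n)$ rounds attains this asymptotic value.
\end{theorem}
\begin{IEEEproof}
In this range both error terms of Proposition~\ref{prop:lower} are $o(\lambda n)$. For the converse, let $\eta\to0$ so slowly that $\eta\lambda\sqrt n\to\infty$ and $\lambda\ln n=o(\eta^2)$. Apply Proposition~\ref{prop:upper} with $\rho=\eta\lambda$.
\end{IEEEproof}

\subsection{From One Third to One Half}

We next treat observations that are weaker or stronger than those of Theorem~\ref{thm:main}.

\begin{theorem}[Strength of the Observations]\label{thm:ends}
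Consider the complete graph under Assumption~\ref{ass}.

(a) There are constants $0<\gamma_1<\gamma_2$ such that, for all large $n=3f$, failure probability $1/n$ is attainable if $\lambda\ge\gamma_2\sqrt{\ln n/n}$, and is not attainable if $\lambda\le\gamma_1\sqrt{\ln n/n}$.

(b) If $n\to\infty$ and $\lambda^2\ln n\to0$, then $f^*_{1/4}/n\to1/3$.

(c) If $n\ge20$ and $f\le n/2-120n/\lambda^2$, a polynomial-time protocol has failure probability at most $e^{-n}$, even without the privacy assumption.
\end{theorem}
\begin{IEEEproof}
(a) For sufficiency, weaken the observations until $\lambda=\gamma_2\sqrt{\ln n/n}$, and apply Proposition~\ref{prop:lower} with $\gamma_2=2\Gamma/\gamma$.

For necessity, take a chain with $|A|=|B|=|C|=f$. Draw rows from $P_i^C$ in $A\cup B$, from $P_i^B$ in $C^0$, and from $P_i^A$ in $C^1$. Scenario $C$ with $\MM=C$ realizes this chain exactly. If the failure probability is at most $1/n$, then the first or third event in \eqref{eq:events}, say the first, has probability at least $1/3$ in the chain. Its probability in scenario $B$ with $\MM=B$ is at most $1/n$. These two experiments differ only in the laws of the rows of $A$, so their Kullback--Leibler divergence is at most $16n\lambda^2/3$. By data processing it is at least $\frac13\ln n-\ln2$. This proves the claim with $\gamma_1=1/5$.

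(b) Apply Proposition~\ref{prop:upper} with $\rho\to0$ chosen so that $\rho\gg\lambda+\lambda^2\ln n+n^{-1/2}$. The matching lower bound is classical.

(c) Every agent $\ell$ first reports $(\beta_{\ell j})_j$. Say that $\ell$ \emph{clears} a set $Y$ if its report gives
\[
\sum_{j\in Y\setminus\{\ell\}}\beta_{\ell j}\le gT_0n/10 .
\]
The agents then perform one run, in which $Y$ is admissible if more than $n/2$ agents clear it.

For legitimate $\ell$, the sum has mean $0$ if $Y\subseteq\MM$, and mean at least $gT_0n/5$ if $|Y\cap\LL|\ge n/4$. Say that $\ell$ \emph{errs} on $Y$ if it fails to clear a set of the first kind or clears a set of the second kind. This has probability at most $e^{-\lambda^2/50}$, independently over $\ell$. Let $r=n/2-f$. The probability that at least $r$ legitimate agents err on some common set is at most $4^ne^{-r\lambda^2/50}\le e^{-n}$.

Outside this event, each set of the first kind is cleared by more than $n-f-r=n/2$ agents, so the rules are sound. Each set of the second kind is cleared by fewer than $f+r=n/2$ agents. If legitimate agents $i,j$ hold opposite bits in a poll, then $Y_i\cup Y_j\supseteq\LL$, so one of these sets is of the second kind. No poll is therefore split, and Lemma~\ref{lem:run} applies.
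\end{IEEEproof}

\subsection{The Role of Privacy}

The protocol of Proposition~\ref{prop:protocol} withholds the observations until the adversary has created its disputes. We now show that some such secrecy is necessary. An adversary that knows the rows can divide the legitimate agents so that their truthful reports support a false account.

\begin{theorem}[Exposed Observations]\label{thm:privacy}
On the complete graph, suppose that the adversary is given all legitimate rows before the first round, with $\MM$ and the inputs still fixed in advance. If $n\to\infty$, $\lambda^2\ln n\to0$ and $f\ge n/3+\sqrt{n\ln n}$, then every protocol has failure probability at least $1/3-o(1)$.
\end{theorem}
\begin{IEEEproof}
Assign each agent independently and uniformly to $A$, $B$ or $C$. With probability $1-o(1)$, all three sets are nonempty and have at most $f$ members. In the chain, draw the rows of $A\cup B$ from $P_i^C$. Draw the rows of $C^0$ from the laws $\varphi_{i,C}$ of Lemma~\ref{lem:cloak} with $N_0=B$, $N_1=\emptyset$, $h=n$ and $\rho=1/2$. Draw those of $C^1$ in the same way with $N_0=A$. Scenario $C$ with $\MM=C$ realizes the chain exactly.

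Given $B$, the set $C$ is distributed as the set $K$ of Lemma~\ref{lem:cloak}. The rows of $C^0\cup A$, indexed by $\V\setminus B$, are therefore within $o(1)$ of their true law under $\MM=B$. In scenario $B$, let $\MM=B$ and let all legitimate inputs be $0$. The adversary reads the legitimate rows. It samples $(A,C)$ and the rows of $B\cup C^1$ from their conditional law in the chain, given $B$ and the rows that it has read, and then simulates $B\cup C^1$. This execution is within total variation distance $o(1)$ of the chain. Scenario $A$ is symmetric. The claim follows from \eqref{eq:events} by fixing a favorable choice of the malicious set and the inputs.
\end{IEEEproof}

\subsection{Beyond Half of the Connectivity}\label{sec:relay}

Delayed voting also applies when connectivity is the obstacle. The \emph{relay graph} consists of two cliques $A$ and $B$, each of size $(n-\kappa)/2$ and with no edges between them, and $\kappa$ relays adjacent to all other agents. Its connectivity is $\kappa$, so without trust it requires $f<\kappa/2$.

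\begin{theorem}[Relay Graph]\label{thm:relay}
Consider the relay graph under Assumption~\ref{ass}. Let $n\to\infty$, $\kappa\ll n$ and $\lambda\gg\sqrt{\kappa/n}+1/\sqrt\kappa$. For every fixed $\eta\in(0,1)$ and $f\le(1-\eta)\kappa$, there is a protocol with failure probability $o(1)$. For $f\ge\kappa$, every protocol has failure probability at least $1/3$.
\end{theorem}
\begin{IEEEproof}
Let $x=g\sqrt{\kappa T_0}$. By hypothesis $xn\gg\kappa+\sqrt n$. If $x>1/2$, weaken the observations until $x=1/2$, which preserves this relation.

For large $n$, each clique has more than $3f$ members and can run classical agreement internally \cite{BGP}. Clique $A$ agrees on its output $v$ and sends it to the relays. Each legitimate relay recovers $v$ by majority, outputs it, and forwards it to $B$. For every relay, clique $B$ agrees on the bit that this relay sent. All legitimate relays, of which there are at least $\eta\kappa$, receive the label $v$. No observation has been used so far, so we may condition on the labels.

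Each legitimate $\ell\in B$ subtracts a fresh Bernoulli$(q)$ bit from each of its $\kappa T_0$ observations of relays. It forms the sum $D$ of these differences, with sign $+$ for relays labeled $1$ and sign $-$ for the others. With $\omega=(\kappa T_0)^{-1/2}$, it casts a random vote in $\{-1,1\}$ of conditional mean $\sin(\omega D)$. Clique $B$ agrees on each member's vote, and outputs $1$ exactly when the sum of the votes is positive.

Suppose that $v=1$; the other case is symmetric. The characteristic function at $\omega$ of each term of $D$ has real part in $[1-\omega^2/2,1]$. Its imaginary part is $g\sin\omega$ for a legitimate relay and $0$ for a malicious one. Its argument thus lies in $[g\omega/2,2g\omega]$ in the first case and is $0$ in the second. The product of these factors has modulus at least $1/2$ and argument in $[\eta x/2,2x]\subseteq[0,1]$. Hence $E\sin(\omega D)\ge\eta x/8$.

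The sum of the legitimate votes has mean $\Omega(\eta xn)\gg f+\sqrt n$ and variance at most $n$. By Chebyshev's inequality it exceeds $f$ with probability $1-o(1)$, and then $B$ outputs $v$.

If $f\ge\kappa$, let all relays be malicious and silent. Each clique's output is then unaffected by the other's inputs. Giving $(A,B)$ the inputs $(0,0)$, $(0,1)$ and $(1,1)$ turns the three events of \eqref{eq:events} into failures.
\end{IEEEproof}

\section{A Numerical Example}\label{sec:example}

Evidence can also be weak because observations are scarce. Proposition~\ref{prop:protocol} gives a constant gain in the tolerable fraction from one observation per \emph{agent}.

\begin{corollary}
Fix $c$ and $d$. On the complete graph, let each agent privately choose one other agent uniformly at random and observe it once, under Assumption~\ref{ass}. If $1/3<\phi<5/14$ and $3\phi-1<8g(2-5\phi)^2$, then for all large $n$ some protocol tolerates $\lfloor\phi n\rfloor$ malicious agents with failure probability at most $1/n$.
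\end{corollary}
\begin{IEEEproof}
Agent $\ell$ reports its choice $J$ and the observed bit $X$. Set
\[
\xi_\ell(U,U')=(2X-1)\big(\mathbf 1_{\{J\in U\}}-\mathbf 1_{\{J\in U'\}}\big).
\]
For $U'\subseteq\MM$ its mean is $2g|U\cap\LL|/(n-1)$, so we may take $\tau=2g(m-k)/n$. Since $k/n\to3\phi-1$ and $(m-k)/n\to2-5\phi$, both conditions of Proposition~\ref{prop:protocol} hold for large $n$.
\end{IEEEproof}

The simulations in \cite{YNGG} use the means $0.55$ and $0.45$, so that $g=0.1$. With these values the corollary covers every fraction below $0.35$, using at most $n$ observations in the entire network. This is an asymptotic statement, and the required $n$ is large.

\section{Discussion}\label{sec:discussion}

Our task differs from that of \cite{YNGG}, whose protocol approximates a weighted average of the legitimate inputs and allows any number of malicious agents. We ask for exact agreement on a valid value from a fixed budget of observations. If every message produced a fresh observation, those observations would have to be counted in $T_0$. Inputs in $\{0,\dots,Q\}$ can be handled by running the binary protocol in parallel for each threshold, with one common round of reports, and outputting the number of thresholds decided as $1$. The output lies between the smallest and largest legitimate inputs, and the failure probability grows by at most a factor $Q$.

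The converse has a gap. We obtain the sharp constant for $\lambda\ll1/\ln n$ and exclude a constant gain in the tolerable fraction for $\lambda\ll1/\sqrt{\ln n}$, while Proposition~\ref{prop:lower} gives such a gain for small constant $\lambda$. The logarithms come from Step~1 of Lemma~\ref{lem:cloak}, and we do not know whether the law holds for all $\lambda\to0$ above its lower endpoint. The exact resilience for constant $\lambda$, a corresponding law for general graphs, and adaptive corruption also remain open.

\section{Conclusion}\label{sec:conclusion}

On a complete network with private observations of strength $\sqrt{\ln n/n}\ll\lambda\ll1/\ln n$, trust is worth exactly $(\gamma+o(1))\lambda n$ additional malicious agents. This gain is available although the observations cannot classify any individual, and almost all of it is lost if the adversary reads them in advance. A protocol attains it by withholding its observations until an attack has exposed the competing coalitions, and then voting once.

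\end{document}
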